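\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Regret Bounds for Expected Free Energy Planning in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active inference agent scores action sequences by expected free energy (EFE), executes one action, and plans again. \citet{wei2024} bounded the regret of this agent against the Bayes optimal policy, under a density ratio assumption which holds only when the regret is zero. We ask: \emph{how well does EFE approximate the Bayes optimal policy in general?} We first prove a regret bound for every finite POMDP, with none of the earlier assumptions and with constants that are sharp for long horizons. We then show that epistemic value makes open-loop planning nearly optimistic, which gives bounds independent of the horizon and of the numbers of states, actions and observations. If the optimal value function has span at most $D$ and the environment produces at most $\epsilon$ nats per step, the best epistemic weight and planning discount give worst-case per-step regret $\Theta(\min\{1,D\sqrt{\epsilon}+D^{3/5}\epsilon^{2/5}\})$ over long horizons. Without epistemic value, or without shortening the planning horizon, it is $\Theta(1)$. If actions do not affect the hidden process, no shortening is needed and the exact order is $\min\{1,D\epsilon+D^{1/3}\epsilon^{2/3}\}$.
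\end{abstract}

\section{Introduction}

Active inference \citep{parr2022} selects actions in a partially observable Markov decision process (POMDP) by minimizing expected free energy (EFE). Up to sign, scale and an additive constant, each step of a plan is scored by
\begin{align}\label{eq:reward}
R_\beta(b,a)=\underbrace{R(b,a)}_{\text{Pragmatic value}}+\ \beta\underbrace{IG(b,a)}_{\text{Epistemic value}},
\end{align}
where $b$ is the predicted state distribution, $IG$ is the expected information gain, and $\beta$ is the temperature of the agent's preferences. The predictions are open-loop: they ignore that later actions could respond to later observations. The Bayes optimal policy does account for this, and so seeks information without being paid for it.

\citet{wei2024} proposed that the epistemic term repays what open-loop prediction loses. The main theorem of that paper bounds the regret of open-loop planning with and without this term. It assumes at least two nats of information gain at every step, a comparison of policy advantages, a condition on the preferences, and a bounded density ratio with the Bayes optimal policy. The last assumption alone forces both policies to be exactly optimal (Remark~\ref{rem:density}). The following question thus remains:

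\emph{When the EFE policy is not optimal, how much does it lose, and does epistemic value reduce the loss?}

Our answer is:
\begin{center}
\emph{Epistemic value covers the value of information, at a price proportional to the planning horizon.}
\end{center}
We first compute the price, which arises because a plan counts the same information at every future step. We then bound the value of information linearly in the information gain of the Bayes optimal policy. Together these give an assumption-free version of Wei's theorem. Our key step is to tilt the Bayes optimal value function into an approximate subsolution of the open-loop EFE Bellman equation. This replaces the whole value of information term by a horizon-free error (Theorem~\ref{thm:main}). Matching examples then determine the minimax regret of EFE planning and separate it from planning without epistemic value (Theorem~\ref{thm:minimax}).

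Other guarantees for active inference concern different settings. \citet{dacosta2023} study the zero temperature limit. \citet{li2026} treat a one-step rule for learning and optimization with a static unknown. \citet{cooper2026} relate closed-loop EFE to belief-dependent rewards and analyze its weight in a two-state, one-step problem. \citet{kandemir2026} study the learning regret of information bonuses across episodes. We are not aware of earlier matching upper and lower bounds for open-loop EFE planning against the Bayes optimal policy.

\section{Background}

This section fixes notation, defines the policies, and recalls the bound we improve.

\subsection{Partially Observable Markov Decision Process}

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$, transitions $P(s'|s,a)$, emissions $Z(o|s)$, a discount $\gamma\in(0,1)$, and a belief $\mu$ from which the first action is chosen. As in the main theorem of \citet{wei2024}, reward comes from a preference over observations:
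\begin{align}\label{eq:obsreward}
R(s,a)=\sum_{s',o'}P(s'|s,a)Z(o'|s')\tilde R(o'),\qquad R(b,a)=\sum_s b(s)R(s,a).
\end{align}
We choose units so that $\tilde R\in[0,1]$. Logarithms are natural and $\Ent$ denotes entropy.

The open-loop prediction is $(T_ab)(s')=\sum_sP(s'|s,a)b(s)$. We write $b'$ for the posterior after the next observation and $\E_{b,a}$ for the expectation over that observation. Thus $\E_{b,a}[b']=T_ab$. The information gain and the Bayes optimal value function are
\begin{align*}
IG(b,a)=\E_{b,a}\KL[b'\|T_ab],\qquad V(b)=\max_a\{R(b,a)+\gamma\E_{b,a}V(b')\}.
\end{align*}
Let $\pi^*$ be any policy greedy for $V$, and write $\spn(f)=\sup f-\inf f$. The span $\spn(V)$ is the largest loss from starting at one belief instead of another.

For a policy $\pi$ run in the POMDP from $\mu$, let $J(\pi)$ be its expected discounted reward and $d^\pi$ its normalized discounted belief-action occupancy measure. Its per-step regret and its information rate are
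\begin{align*}
\Reg(\pi)=(1-\gamma)\big(J(\pi^*)-J(\pi)\big)\in[0,1],\qquad \epsilon(\pi)=\E_{(b,a)\sim d^\pi}[IG(b,a)].
\end{align*}

\subsection{Active Inference}

The preference $\tilde P(o)\propto\exp(\tilde R(o)/\beta)$ leads to the score (\ref{eq:reward}). We use the belief MDP formulation of \citet{wei2024}, and allow the agent to plan with its own discount $\eta\in[0,\gamma]$:
\begin{align}\label{eq:W}
W_{\beta,\eta}(b)=\max_a\{R_\beta(b,a)+\eta W_{\beta,\eta}(T_ab)\}.
\end{align}
Since $T_a$ is deterministic, $W_{\beta,\eta}$ is the best discounted score of a fixed action sequence. The policy $\pi_{\beta,\eta}$ takes a maximizing action in (\ref{eq:W}) at its current posterior, with ties broken arbitrarily. The two policies studied by Wei are
\begin{align*}
\pi^{open}=\pi_{0,\gamma},\qquad \pi^{EFE}_\beta=\pi_{\beta,\gamma},
\end{align*}
and we put $V^{open}=W_{0,\gamma}$. Under the assumptions listed in the introduction, Theorem 5.5 of \citet{wei2024} states, in units where $\beta=1$, that
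\begin{align}\label{eq:wei}
\Reg(\pi^{open})\le\epsilon_{\tilde\pi}+\frac{(C+1)\gamma R_{max}}{1-\gamma}\,\epsilon(\pi^*),
\end{align}
and gives the same bound less $(C+1)\epsilon(\pi^*)$ for the EFE policy. Here $\epsilon_{\tilde\pi}$ is a policy advantage term, $R_{max}=\max_{s,a}|R(s,a)|$, and $d^{\pi}\le Cd^{\pi^*}$ is assumed for both policies.

\begin{remark}\label{rem:density}
(Density ratio) Let $g(b,a)=V(b)-R(b,a)-\gamma\E_{b,a}V(b')\ge0$. Telescoping gives $\Reg(\pi)=\E_{d^\pi}[g]$ \citep{kakade2002}. Hence $d^\pi\le Cd^{\pi^*}$ implies $\Reg(\pi)\le C\Reg(\pi^*)=0$. A bound that covers suboptimal policies must do without this assumption.
\end{remark}

\section{Analyzing Replanning in Belief MDPs}\label{sec:replan}

Without epistemic value, replanning is at least as good as following the initial plan \citep{bertsekas2005}. With it, an observation can lower the score of a plan, because it uses up information that the plan expected to collect later. The next lemma bounds this effect. All proofs are in the appendix.

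\begin{lemma}\label{lem:repeat}
(Repeated counting) For all $b$ and $a$,
\begin{align*}
W_{\beta,\eta}(T_ab)\le\E_{b,a}W_{\beta,\eta}(b')+\frac{\beta}{1-\eta}IG(b,a).
\end{align*}
\end{lemma}

Call a bounded function $U$ of the belief a \emph{$\delta$-certificate for $\beta$} if
\begin{align}\label{eq:cert}
U(b)\le\delta+\max_a\{R_\beta(b,a)+\gamma U(T_ab)\}\quad\text{for all }b.
\end{align}
This condition involves only open-loop dynamics, but it controls the reward earned in closed loop.

\begin{lemma}\label{lem:cert}
(Performance from a certificate) If $U$ is a $\delta$-certificate for $\beta$, then for every $\eta\in[0,\gamma]$,
\begin{align*}
(1-\gamma)\big(U(\mu)-J(\pi_{\beta,\eta})\big)\le\delta+(\gamma-\eta)\spn(U)+\frac{\beta\,\epsilon(\pi_{\beta,\eta})}{1-\eta}.
\end{align*}
\end{lemma}

The last term contains the agent's own information rate. A standard entropy argument (compare \citealp{russo2016,min2023}) bounds it using only the model.

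\begin{lemma}\label{lem:budget}
(Information budget) Let $h=\max_{s,a}\Ent[P(\cdot|s,a)]$. Every policy satisfies $\epsilon(\pi)\le h+(1-\gamma)\Ent[\mu]$.
\end{lemma}

Sensor noise does not enter this budget. With deterministic transitions it is at most $(1-\gamma)\log|\mathcal S|$.

\section{Value of Information and Epistemic Value}\label{sec:voi}

We now use two certificates. The first is $V^{open}$, which ignores the epistemic term. The second relies on it.

\subsection{Value of Information Is Linear in Information Gain}

The value of information is $V(\mu)-V^{open}(\mu)$ \citep{flaspohler2020,wei2024}. Pinsker's inequality bounds it through a square root of information gain, and \citet{wei2024} assumes $IG\ge2$ to remove the root. That assumption is unnecessary. By (\ref{eq:obsreward}), an action whose expected reward depends on the hidden state also reveals something about that state.

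\begin{proposition}\label{prop:voi}
(Linear value of information) For all beliefs $b,c$ and actions $a$,
\begin{align}\label{eq:transport}
R(c,a)-R(b,a)\le\KL[c\|b]+IG(c,a).
\end{align}
Consequently, $V(\mu)-V^{open}(\mu)\le\epsilon(\pi^*)/(1-\gamma)^2$.
\end{proposition}

\subsection{Epistemic Value Makes Open-Loop Planning Optimistic}

The function $V$ is a poor candidate for a certificate. Even when its span is small, its slope near the boundary of the simplex can be of order $1/(1-\gamma)$, so a little information can be worth a great deal. We regularize it as follows.

\begin{proposition}\label{prop:optimism}
(Optimism) Let $\spn(V)\le D$ and $\beta\ge4D>0$. The function
\begin{align}\label{eq:U}
U(b)=\max_{c}\Big\{V(c)-\frac\beta2\KL[c\|b]\Big\}
\end{align}
satisfies $U\ge V$ and $\spn(U)\le D$, and is a $(2D/\beta^2)$-certificate for $\beta$.
\end{proposition}

\begin{proof}[Proof sketch]
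At $b$, take the Bayes optimal action for the maximizing belief $c$. Updating $c$ on an observation, while only predicting from $b$, raises their expected divergence by at most $IG(c,a)$. Convexity of $V$ forces $c\le e^{2D/\beta}b$ in every coordinate. The epistemic value at $b$ therefore pays for this increase, and what is left of it pays for most of the reward difference between $c$ and $b$.
\end{proof}

Iterating (\ref{eq:cert}) gives $(1-\gamma)V\le(1-\gamma)W_{\beta,\gamma}+2D/\beta^2$. From every belief, some fixed action sequence has a score almost as high as the reward of the best feedback policy.

\subsection{Main Result: Sharp Regret of EFE Planning}

Call a POMDP \emph{exogenous} if its state is a pair $(z,x)$, where $z$ follows a Markov chain unaffected by the actions and $x$ records the last action. Emissions may depend on both. This covers sensor selection and finite Bayesian bandits with a static or drifting parameter.

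\begin{theorem}\label{thm:main}
(Regret bounds) The following hold in every finite POMDP.
\begin{enumerate}
\item For every $\beta\ge0$,
\begin{align}\label{eq:main1}
\Reg(\pi^{open})\le\frac{\epsilon(\pi^*)}{1-\gamma},\qquad
\Reg(\pi^{EFE}_\beta)\le\frac{\epsilon(\pi^*)+\beta\,\epsilon(\pi^{EFE}_\beta)}{1-\gamma}.
\end{align}
\item If $\spn(V)\le D$ and $\beta\ge4D>0$, then for every $\eta\in[0,\gamma]$,
\begin{align}\label{eq:main2}
\Reg(\pi_{\beta,\eta})\le
\underbrace{\frac{2D}{\beta^2}}_{\text{Missed information}}
+\underbrace{(\gamma-\eta)D}_{\text{Short horizon}}
+\underbrace{\frac{\beta\,\epsilon(\pi_{\beta,\eta})}{1-\eta}}_{\text{Repeated counting}}.
\end{align}
\item If in addition the POMDP is exogenous, then the maximizers in (\ref{eq:W}) do not depend on $\eta$, and
\begin{align}\label{eq:main3}
\Reg(\pi^{EFE}_\beta)\le\frac{2D}{\beta^2}+\frac32\beta\,\epsilon(\pi^{EFE}_\beta).
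\end{align}
\end{enumerate}
\end{theorem}

The first bound has the form of (\ref{eq:wei}), without the advantage term, the density ratio or the other assumptions. Setting $\eta=\gamma$ in (\ref{eq:main2}) shows what epistemic value does for Wei's policy. The entire term $\epsilon(\pi^*)/(1-\gamma)$ is replaced by $2D/\beta^2$, whereas the correction to (\ref{eq:wei}) leaves its order in the horizon unchanged. The price is the term in the agent's own information rate, which cannot be avoided.

\begin{proposition}\label{prop:constants}
(Sharp constants) Fix $\gamma$. The first bound in (\ref{eq:main1}) becomes false if multiplied by any constant smaller than $\gamma$. For each $\beta>0$, the second becomes false if the term $\beta\epsilon(\pi^{EFE}_\beta)$ is multiplied by any constant smaller than $1$, even among POMDPs with $\epsilon(\pi^*)=0$.
\end{proposition}

Two upper bounds cannot show that one policy is better than another, so we also compute worst cases. Let $\mathcal M$ be the class of POMDPs with discount $\gamma$,
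\begin{align*}
\spn(V)\le D,\qquad\text{and}\qquad h+(1-\gamma)\Ent[\mu]\le\epsilon.
\end{align*}
Let $\mathcal R(\beta,\eta)$ be the supremum of $\Reg(\pi_{\beta,\eta})$ over $\mathcal M$, and $\mathcal R^{ex}(\beta,\eta)$ the supremum over its exogenous members. Each term of (\ref{eq:main2}) has a matching example.

\begin{proposition}\label{prop:lower}
(Lower bounds) Let $D\ge1$, $0<\epsilon\le1/2$ and $1-\gamma\le\epsilon/(16D)$. For all $\beta\ge0$ and $\eta\in[0,\gamma]$:
\begin{enumerate}
\item[(a)] $\mathcal R\ge\min\{1,\beta\epsilon/(1-\eta)\}$ and $\mathcal R^{ex}\ge\min\{1,\beta\epsilon\}$;
\item[(b)] $\mathcal R\ge\frac18\min\{1,(\gamma-\eta)D\}$;
\item[(c)] if $\beta\le D/6$, then $\mathcal R\ge\mathcal R^{ex}\ge3/32$;
\item[(d)] if $\beta>D/6$, then $\mathcal R\ge\mathcal R^{ex}\ge D/(1056\beta^2)$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:minimax}
(Minimax regret) Let $D\ge1$, $0<\epsilon\le1/2$ and $1-\gamma\le\epsilon/(16D)$. Up to universal constant factors, the worst-case per-step regrets are as follows, where parameters are chosen once for the whole class.
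\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
Policy & All of $\mathcal M$ & Exogenous members\\
\midrule
$\pi^{open}$ & $1$ & $1$\\
$\pi^{EFE}_\beta$, best $\beta$ & $1$ & $\min\{1,\ D\epsilon+D^{1/3}\epsilon^{2/3}\}$\\
$\pi_{\beta,\eta}$, best $\beta,\eta$ & $\min\{1,\ D\sqrt\epsilon+D^{3/5}\epsilon^{2/5}\}$ & $\min\{1,\ D\epsilon+D^{1/3}\epsilon^{2/3}\}$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for every $\gamma\in(0,1)$.
\end{theorem}

For fixed $D$ and $\epsilon\to0$, a tuned EFE planner approaches the Bayes optimal per-step reward uniformly over $\mathcal M$, while the open-loop policy can lose a constant at every step.

\section{Discussions}\label{sec:disc}

\subsection{Related POMDP Approximations}

\citet{bania2020} bounds the benefit of feedback by a function of the mutual information between controls and states. Proposition~\ref{prop:voi} is a bound of this kind, made linear by the observability of reward. \citet{flaspohler2020}, \citet{laouar2026} and \citet{kong2026} obtain guarantees by mixing open-loop and closed-loop backups, whereas (\ref{eq:W}) never branches on an observation. \citet{maynard2026} separate open-loop, certainty-equivalent and optimal control in a scalar linear-quadratic model.

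Several of our ingredients come from the exploration literature. Adding a bonus while ignoring future belief updates goes back at least to \citet{kolter2009} and \citet{sorg2010}, who treat an observed state with unknown fixed dynamics. Bounding reward variance by information gain is the method of \citet{russo2016}, and \citet{min2023} bound nonstationary bandit regret by an entropy rate. Exponential tilting toward high values appears in \citet{odonoghue2021} and \citet{zhang2022}. Here the tilt is applied to the value function of a POMDP and is used only in the analysis. The loss from planning with a smaller discount is studied for MDPs by \citet{petrik2008} and \citet{jiang2016}. In our setting the smaller discount also reduces regret, even with an exact model and exact planning.

\subsection{Specifying the Preference and the Horizon}

For fixed $D$ and small $\epsilon$, the proof of Theorem~\ref{thm:minimax} uses a weight $\beta$ of order $\epsilon^{-1/5}$ and a planning horizon $1/(1-\eta)$ of order $\epsilon^{-2/5}$. The span of $V$ may be large or hard to estimate. At the cost of a dependence on the number of states, it can be replaced by the span of the fully observed MDP, which a linear program computes.

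\begin{proposition}\label{prop:mdp}
(Tuning from the underlying MDP) Let $S=|\mathcal S|\ge2$, let $v$ be the optimal value function of the fully observed MDP, and let $D_0=\max\{1,\spn(v)\}$. For all $\beta>0$ and $\eta\in[0,\gamma]$,
\begin{align*}
\Reg(\pi_{\beta,\eta})\le\frac{S}{2\beta}+D_0h+(1-\eta)D_0+\frac{\beta\,\epsilon(\pi_{\beta,\eta})}{1-\eta}.
\end{align*}
If $\xi=\big(SD_0(h+(1-\gamma)\log S)\big)^{1/3}\le1$, then $\beta=S/\xi$ and $\eta=1-\xi/D_0$ give $\Reg(\pi_{\beta,\eta})\le3\xi$.
\end{proposition}

For example, deterministic transitions in which every state is reachable from every other give $h=0$ and $D_0\le S$. The tuned regret then tends to zero as $\gamma\to1$, whatever the sensor. Remark~\ref{rem:general} extends (\ref{eq:main2}) to rewards that are not functions of observations.

\section{Conclusion}

We bounded the regret of EFE planning without assumptions on the agent's behavior and determined its minimax order over long horizons. Epistemic value does compensate for open-loop prediction. When actions can affect the hidden process, a uniform guarantee also requires a limited planning horizon. Our results assume exact inference and exact solution of (\ref{eq:W}). They do not cover plans cut off at a fixed depth, and they do not locate the transition in $\beta$ between $D/6$ and $4D$.

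\appendix
\section{Appendix}

\subsection{Helpful Identities}

A random distribution $B$ with mean $\bar B$ satisfies $\E\KL[B\|q]=\E\KL[B\|\bar B]+\KL[\bar B\|q]$ for every $q$. Applying this to the posterior $c'$ and using data processing gives
\begin{align}\label{eq:drift}
\E_{c,a}\KL[c'\|T_ab]=IG(c,a)+\KL[T_ac\|T_ab]\le IG(c,a)+\KL[c\|b].
\end{align}
Write $Zb$ for the observation distribution induced by $b$. Since $IG(b,a)$ is the mutual information $I(s';o')$,
\begin{align}
IG(b,a)&=\Ent[ZT_ab]-\sum_{s'}(T_ab)(s')\,\Ent[Z(\cdot|s')]\label{eq:entropy}\\
&=\min_q\sum_{s'}(T_ab)(s')\,\KL[Z(\cdot|s')\|q].\label{eq:radius}
\end{align}
Let $Y$ be a coin with success probability $\tilde R(o')$. Then $s\to s'\to o'\to Y$ is a Markov chain, so $I(s';o')\ge I(s;Y)$. With $\kl$ the divergence between Bernoulli distributions, this and Pinsker's inequality give
\begin{align}\label{eq:variance}
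IG(b,a)\ge\sum_sb(s)\kl\big(R(s,a),R(b,a)\big)\ge2\Var_{s\sim b}[R(s,a)].
\end{align}

\subsection{Proofs for Section \ref{sec:replan}}

\begin{proof}[Proof of Lemma \ref{lem:repeat}]
Fix an action sequence $a_0,a_1,\dots$ that attains $W_{\beta,\eta}(T_ab)$, and let $F(c)$ be its discounted score from belief $c$. By (\ref{eq:entropy}), its score at step $t$ is a linear function of $c$ plus $\beta\Ent[G_tc]$, where $G_t=ZT_{a_t}\cdots T_{a_0}$ is a Markov kernel. Because $\E_{b,a}[b']=T_ab$, the linear parts cancel in $F(T_ab)-\E_{b,a}F(b')$. For the entropies, data processing gives
\begin{align*}
\Ent[G_tT_ab]-\E_{b,a}\Ent[G_tb']=\E_{b,a}\KL[G_tb'\|G_tT_ab]\le IG(b,a).
\end{align*}
Sum with weights $\beta\eta^t$ and use $F(b')\le W_{\beta,\eta}(b')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Put $k=\delta+(\gamma-\eta)\sup U$. By (\ref{eq:cert}), $U(b)\le k+\max_a\{R_\beta(b,a)+\eta U(T_ab)\}$. The right side defines a monotone contraction with fixed point $\tilde W=W_{\beta,\eta}+k/(1-\eta)$. Hence $U\le\tilde W$. If $\pi_{\beta,\eta}$ takes $a$ at $b$, then
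\begin{align*}
\tilde W(b)&=k+R(b,a)+\beta IG(b,a)+\eta\tilde W(T_ab)\\
&\le k+R(b,a)+\frac{\beta}{1-\eta}IG(b,a)+\eta\E_{b,a}\tilde W(b')\\
&\le\delta+(\gamma-\eta)\spn(U)+R(b,a)+\frac{\beta}{1-\eta}IG(b,a)+\gamma\E_{b,a}\tilde W(b').
\end{align*}
The second line uses Lemma~\ref{lem:repeat} and the third uses $\tilde W\ge\inf U$. Unroll this inequality along the trajectory of $\pi_{\beta,\eta}$, multiply by $1-\gamma$, and use $U(\mu)\le\tilde W(\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
We have $IG(b,a)=\Ent[T_ab]-\E_{b,a}\Ent[b']\le h+\Ent[b]-\E_{b,a}\Ent[b']$. With $H_t=\E\Ent[b_t]\ge0$, the claim follows from
\[
\sum_{t\ge0}\gamma^t(H_t-H_{t+1})=H_0-\sum_{t\ge1}(\gamma^{t-1}-\gamma^t)H_t\le\Ent[\mu].\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:voi}}

\subsubsection{Upper Bounds}

\begin{proof}[Proof of Proposition \ref{prop:voi}]
We first show that, for $f,m\in[0,1]$,
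\begin{align}\label{eq:scalar}
(f-m)-\log(1+f-m)\le\kl(f,m).
\end{align}
If $f\ge m$, the left side is at most $(f-m)^2/2$ and Pinsker's inequality applies. If $d=m-f>0$, integrating the derivative of $\kl$ in its second argument gives
\begin{align*}
\kl(f,m)=\int_0^d\frac{y\,dy}{(f+y)(1-f-y)}\ge\int_0^d\frac{y\,dy}{1-y}=-d-\log(1-d).
\end{align*}

For (\ref{eq:transport}) we may assume $\KL[c\|b]<\infty$. Put $m=R(c,a)$ and $g(s)=1+R(s,a)-m$. This function is nonnegative, and positive on the support of $c$. From $\log u\le u-1$,
\begin{align*}
\E_{c}[\log g]-\KL[c\|b]=\E_c\Big[\log\frac{gb}{c}\Big]\le\sum_sb(s)g(s)-1=R(b,a)-m.
\end{align*}
Since $\E_c[R(s,a)-m]=0$, inequalities (\ref{eq:scalar}) and (\ref{eq:variance}) give $-\E_c[\log g]\le IG(c,a)$. This proves (\ref{eq:transport}).

Now run $\pi^*$, with beliefs $b_t$ and actions $a_t$. Define $\bar b_0=\mu$ and $\bar b_{t+1}=T_{a_t}\bar b_t$. Every realized action sequence is a feasible open-loop plan, so $\sum_t\gamma^tR(\bar b_t,a_t)\le V^{open}(\mu)$ on every trajectory. Let $I_t=\E\,IG(b_t,a_t)$. Applying (\ref{eq:drift}) conditionally on the history gives $\E\KL[b_t\|\bar b_t]\le\sum_{k<t}I_k$. By (\ref{eq:transport}),
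\[
V(\mu)-V^{open}(\mu)\le\sum_t\gamma^t\E\big[R(b_t,a_t)-R(\bar b_t,a_t)\big]\le\sum_t\gamma^t\sum_{k\le t}I_k=\frac{\epsilon(\pi^*)}{(1-\gamma)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:optimism}]
Put $\lambda=\beta/2$, $\rho=e^{D/\lambda}$ and $V_{max}=\max_bV(b)$. Taking $c=b$ in (\ref{eq:U}) gives $U\ge V$, and clearly $U\le V_{max}$. Thus $U$ takes values in $[V_{max}-D,V_{max}]$.

\emph{Step 1: the maximizer is dominated by $b$.} Each history-dependent policy has a vector $\alpha$ of expected returns indexed by the initial state. Let $\Gamma$ be the closure of the set of these vectors. It is compact, $V(c)=\max_{\alpha\in\Gamma}c\cdot\alpha$, and $\alpha(s)\le V_{max}$ for all $\alpha\in\Gamma$ and $s$. Exchanging the two maxima and using the Gibbs variational formula,
\begin{align}\label{eq:gibbs}
U(b)=\max_{\alpha\in\Gamma}\ \lambda\log\sum_sb(s)e^{\alpha(s)/\lambda}.
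\end{align}
If $\alpha$ attains this maximum, then $c(s)=b(s)e^{(\alpha(s)-U(b))/\lambda}$ attains the maximum in (\ref{eq:U}). Since $\alpha(s)-U(b)\le D$, we have $c\le\rho b$. By (\ref{eq:radius}), it follows that $IG(c,a)\le\rho\,IG(b,a)$ for every $a$.

\emph{Step 2: a Bellman inequality.} Let $a$ be Bayes optimal at $c$. The definition of $U$ gives $V(c')\le U(T_ab)+\lambda\KL[c'\|T_ab]$ for each posterior $c'$. Using (\ref{eq:drift}),
\begin{align}
U(b)&=R(c,a)+\gamma\E_{c,a}V(c')-\lambda\KL[c\|b]\notag\\
&\le R(c,a)+\gamma U(T_ab)+\gamma\lambda IG(c,a)-(1-\gamma)\lambda\KL[c\|b]\notag\\
&\le R(c,a)+\lambda\rho\,IG(b,a)+\gamma U(T_ab).\label{eq:step2}
\end{align}

\emph{Step 3: the reward difference.} As $D/\lambda\le1/2$ and $e^{1/2}<5/3$, we have $\lambda\rho\le5\beta/6$. Convexity of the exponential gives $\rho-1\le\frac43\cdot\frac D\lambda=\frac{8D}{3\beta}$. Also $\E_b[(c/b-1)^2]=\E_c[c/b]-1\le\rho-1$. By Cauchy--Schwarz, (\ref{eq:variance}) and the AM--GM inequality,
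\begin{align*}
R(c,a)-R(b,a)\le\sqrt{(\rho-1)\Var_{s\sim b}[R(s,a)]}\le\sqrt{\frac{4D}{3\beta}IG(b,a)}\le\frac\beta6IG(b,a)+\frac{2D}{\beta^2}.
\end{align*}
Substituting into (\ref{eq:step2}) gives $U(b)\le2D/\beta^2+R_\beta(b,a)+\gamma U(T_ab)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Since $IG\ge0$, $V^{open}$ is a $0$-certificate for every $\beta\ge0$. Apply Lemma~\ref{lem:cert} with $\eta=\gamma$, and then Proposition~\ref{prop:voi}.

\emph{Part 2.} Apply Lemma~\ref{lem:cert} to the certificate of Proposition~\ref{prop:optimism}, and use $U(\mu)\ge V(\mu)=J(\pi^*)$.

\emph{Part 3.} In an exogenous POMDP, the transition out of $(z,x)$ does not depend on $x$. Hence $W_{\beta,\eta}$ and, by (\ref{eq:gibbs}), $U$ depend on a belief only through its $z$-marginal. The $z$-marginal of $T_ab$ does not depend on $a$. The maximizers in both (\ref{eq:W}) and (\ref{eq:cert}) are therefore those of $R_\beta(b,\cdot)$. For the action $a$ taken by the policy,
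\begin{align}\label{eq:exo}
U(b)\le2D/\beta^2+R_\beta(b,a)+\gamma U(T_ab).
\end{align}

Let $\alpha$ attain (\ref{eq:gibbs}) at $T_ab$. Put $f=e^{(\alpha-V_{max})/\lambda}\in(0,1]^{\mathcal S}$, $m=(T_ab)\cdot f$, $\kappa=e^{-1/2}$ and $X=\max\{b'\cdot f,\kappa\}$. Since $U\ge V_{max}-\lambda/2$ everywhere,
\begin{align*}
U(T_ab)=V_{max}+\lambda\log m,\qquad m\ge\kappa,\qquad U(b')\ge V_{max}+\lambda\log X.
\end{align*}
We have $\E_{b,a}X\ge m$, and Pinsker's inequality gives $(X-m)^2\le(b'\cdot f-m)^2\le\frac12\KL[b'\|T_ab]$. Taylor's theorem on $[\kappa,1]$ gives
\begin{align*}
\log X\ge\log m+\frac{X-m}{m}-\frac{(X-m)^2}{2\kappa^2}.
\end{align*}
Taking expectations, $U(T_ab)-\E_{b,a}U(b')\le\frac{e\lambda}{4}IG(b,a)\le\frac\beta2IG(b,a)$. Substitute this into (\ref{eq:exo}), unroll along the trajectory of the policy, and use $U(\mu)\ge V(\mu)$.
\end{proof}

\subsubsection{Lower Bounds}

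In the examples, an action ``pays $r$'' if it emits an observation $o$ with $\tilde R(o)=r$. Where needed, the state records the last action so that emissions can depend on it. This record has a fixed initial value and adds no entropy. All examples thus satisfy (\ref{eq:obsreward}). As shown above, in exogenous examples $\pi_{\beta,\eta}$ maximizes $R_\beta(b,\cdot)$, for every $\beta\ge0$. No example depends on tie-breaking.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{(a)} Assume $\beta>0$. Choose $q$ with binary entropy $\epsilon$, and $0<u<\min\{1,\beta\epsilon/(1-\eta)\}$. A bit is known initially and is observed after every step. The action \emph{work} pays $1$ and keeps the bit. The action \emph{shake} pays $1-u$ and flips it with probability $q$. Here $V\equiv1/(1-\gamma)$, $h=\epsilon$ and $\Ent[\mu]=0$, so the POMDP is in $\mathcal M$.

By symmetry, $W_{\beta,\eta}$ has one value $w$ at all beliefs where the bit is known. If working were a maximizer there, then $w=1/(1-\eta)$. But the plan that shakes once and then works forever has open-loop information gain $\epsilon$ at every step. Its score is $(1+\beta\epsilon)/(1-\eta)-u>1/(1-\eta)$. So the policy shakes whenever it knows the bit, which is always, and its regret is $u$. Let $u$ tend to its upper limit.

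For $\mathcal R^{ex}$, redraw the bit independently from $\mathrm{Ber}(q)$ at every step. Working pays $1$ and shows nothing. A second action pays $1-u$ and shows the bit. The policy always takes the second action if $u<\min\{1,\beta\epsilon\}$.

\emph{(b)} Let $n=\lfloor D\rfloor\ge D/2$. The states $0,\dots,n+1$ are observed, and the agent starts at $0$. There it may stay or move to $1$. From $i\ge1$ every action leads to $\min\{i+1,n+1\}$. A step into $0$ pays $r\in(\eta^n,1)$, a step into $n+1$ pays $1$, and other steps pay $0$. Always moving forward misses at most $n$ rewards, so $\spn(V)\le D$. Also $h=\Ent[\mu]=0$.

No plan from $0$ gains information, and leaving has score $\eta^n/(1-\eta)<r/(1-\eta)$. The policy thus stays forever, with regret at least $\gamma^n-r$. We have $\gamma^n\ge1-n(1-\gamma)\ge1/2$ and $\eta/\gamma\le e^{-(\gamma-\eta)}$. Letting $r\downarrow\eta^n$,
\begin{align*}
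\mathcal R\ge\gamma^n-\eta^n\ge\tfrac12\big(1-e^{-n(\gamma-\eta)}\big)\ge\tfrac18\min\{1,(\gamma-\eta)D\}.
\end{align*}

\emph{(c)} Let $N=\lfloor D\rfloor+1\ge2$, and let $z$ be static and uniform on $\{1,\dots,N\}$. Arm $i$ pays $1$ if $z=i$, and pays a fair bit otherwise. A safe action pays $7/8$ and shows nothing else. Trying the arms in order, and moving on at each zero, produces at most $N-1$ zeros. Hence $1/(1-\gamma)-D\le V\le1/(1-\gamma)$ at every belief. Also $h=0$ and $(1-\gamma)\log N\le\epsilon$.

Taking the reference distribution in (\ref{eq:radius}) to be a fair bit shows that each arm has $IG(\mu,i)\le(\log2)/N$. For $\beta\le D/6$ its score is at most $3/4+(\log2)/6<7/8$. The policy takes the safe action, learns nothing, and repeats it forever. Its regret is at least $1/8-(1-\gamma)D\ge3/32$.

\emph{(d)} Put
\begin{align*}
p=\frac{D}{24\beta}\le\frac14,\quad x=\frac1{16\beta}\le\frac38,\quad y=\frac1{4D},\quad q=4y^2\le\frac14,\quad\Delta=\frac{px}{2}=\frac{D}{768\beta^2}.
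\end{align*}
Let $z\in\{0,1\}$ be static, with $\Pr(z=1)=p$. A safe action pays $1/2-\Delta$ and shows nothing else. Two arms pay a bit with the following means:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $z=0$ & $z=1$\\
\midrule
Arm 0 & $1/2$ & $1/2-x$\\
Arm 1 & $1/2-y$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
When $z=0$, arm 1 also shows a flag, independently with probability $q$. It never does so when $z=1$.

No action has mean above $1/2$. Playing arm 1 until a flag appears, and arm 0 afterwards, loses at most $y/q=D$ in expectation relative to earning $1/2$ at each step. So $\frac1{2(1-\gamma)}-D\le V\le\frac1{2(1-\gamma)}$ at every belief. Since $h=0$ and $(1-\gamma)\log2\le\epsilon$, the POMDP is in $\mathcal M$.

Use (\ref{eq:radius}) with the observation distribution under $z=0$ as reference:
\begin{align*}
IG(\mu,0)\le p\kl(\tfrac12-x,\tfrac12)\le4px^2,\qquad
IG(\mu,1)\le p\big[-\tfrac12\log(1-4y^2)-\log(1-q)\big]\le2pq.
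\end{align*}
It follows that
\begin{align*}
R_\beta(\mu,0)\le\tfrac12-px+4\beta px^2=\tfrac12-\tfrac32\Delta,\qquad
R_\beta(\mu,1)\le\tfrac12-\tfrac34y+2\beta pq=\tfrac12-\tfrac1{6D}.
\end{align*}
Since $\beta>D/6$, we have $\Delta<1/(6D)$. The policy therefore takes the safe action forever, and $\mathcal R^{ex}\ge\Delta-(1-\gamma)D\ge\Delta-\epsilon/16$. Part (a) gives $\mathcal R^{ex}\ge\epsilon/6$. Combining the two, $\frac{11}{8}\mathcal R^{ex}\ge\Delta$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constants}]
Let $z$ be static and uniform on $\{1,\dots,N\}$ with $N\ge2$, and let $0<\zeta<\gamma/(2N)$. Arm $i$ pays $1$ if $z\ne i$ and $0$ otherwise. The action \emph{ask} pays $1-1/N+\zeta$ and shows a uniformly random $j\ne z$. A safe action pays $1-1/N+2\zeta$ and shows nothing else. The open-loop policy takes the safe action forever.

Asking once and then playing arm $j$ earns $1/(1-\gamma)-1/N+\zeta$. This beats starting with an arm. It also beats playing safe forever, which would be optimal if the safe action were optimal at $\mu$. So $\pi^*$ asks once and then plays arm $j$, and
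\begin{align*}
\frac{\epsilon(\pi^*)}{1-\gamma}=\log\frac{N}{N-1},\qquad\lim_{\zeta\to0}\Reg(\pi^{open})=\frac\gamma N.
\end{align*}
The ratio of the second quantity to the first tends to $\gamma$ as $N\to\infty$.

For the second claim, take the work and shake example with $\eta=\gamma$ and any $0<\epsilon\le\min\{1/2,(1-\gamma)/\beta\}$. Its analysis used no condition on $\gamma$. There $\epsilon(\pi^*)=0$ and $\epsilon(\pi^{EFE}_\beta)=\epsilon$, while the regret is arbitrarily close to $\beta\epsilon/(1-\gamma)$.
\end{proof}

\subsubsection{Minimax Rates}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} Regret never exceeds $1$, and Lemma~\ref{lem:budget} gives $\epsilon(\pi)\le\epsilon$ on $\mathcal M$. Choose $\beta=\max\{4D,(D/\epsilon)^{1/5}\}$ and $u=\sqrt{\beta\epsilon/D}$. If $u\le1$, take $\eta=\min\{\gamma,1-u\}$. Then (\ref{eq:main2}) gives
\begin{align*}
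\mathcal R(\beta,\eta)\le\frac{2D}{\beta^2}+2\sqrt{D\beta\epsilon}\le4\big(D\sqrt\epsilon+D^{3/5}\epsilon^{2/5}\big).
\end{align*}
If $u>1$, this holds for every $\eta$, because $\sqrt{D\beta\epsilon}=Du>1$. For exogenous POMDPs, (\ref{eq:main3}) with $\beta=\max\{4D,(D/\epsilon)^{1/3}\}$ gives $\mathcal R^{ex}(\beta,\gamma)\le6(D\epsilon+D^{1/3}\epsilon^{2/3})$.

\emph{Constant lower bounds.} We use the parts of Proposition~\ref{prop:lower}. Part (c) covers $\pi^{open}$, and also $\pi^{EFE}_\beta$ for $\beta\le D/6$. If $\beta>D/6$, then $\beta\epsilon/(1-\gamma)\ge16D\beta>1$, and (a) gives $\mathcal R(\beta,\gamma)=1$.

\emph{Remaining lower bounds.} Fix $(\beta,\eta)$. There is nothing to prove unless $\mathcal R<3/32$. In that case (c) gives $\beta>D/6$, and (a) gives $\beta\epsilon/(1-\eta)\le\mathcal R$. In particular $\epsilon\le6\mathcal R$. By (b),
\begin{align*}
(1-\eta)D=(\gamma-\eta)D+(1-\gamma)D\le8\mathcal R+\epsilon/16\le9\mathcal R.
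\end{align*}
Multiplying these bounds gives $D\beta\epsilon\le9\mathcal R^2$. With $\beta>D/6$ and with (d), respectively,
\begin{align*}
D^2\epsilon\le54\mathcal R^2,\qquad D^3\epsilon^2=(D\beta\epsilon)^2\frac{D}{\beta^2}\le81\cdot1056\,\mathcal R^5.
\end{align*}
This is the stated rate on $\mathcal M$. Likewise, if $\mathcal R^{ex}<3/32$, then $\beta>D/6$ and $\beta\epsilon\le\mathcal R^{ex}$. Hence $D\epsilon\le6\mathcal R^{ex}$ and $D\epsilon^2=(\beta\epsilon)^2D/\beta^2\le1056(\mathcal R^{ex})^3$.
\end{proof}

\subsection{Proofs for Section \ref{sec:disc}}

\begin{proof}[Proof of Proposition \ref{prop:mdp}]
Define
\begin{align*}
U(b)=\max_s\big\{v(s)+D_0\log\min\{1,Sb(s)\}\big\}.
\end{align*}
Some state has mass at least $1/S$, so $\min v\le U\le\max v$. Let $s$ be a maximizer and put $\ell=D_0\log\min\{1,Sb(s)\}$. Then $-D_0\le\ell\le0$, so $b(s)\ge1/(eS)$. Let $a$ be optimal at $s$ in the fully observed MDP. For every $s'$,
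\begin{align*}
\min\{1,S(T_ab)(s')\}\ge\min\{1,Sb(s)\}\,P(s'|s,a).
\end{align*}
Bounding the maximum in $U(T_ab)$ below by an average over $P(\cdot|s,a)$ gives
\begin{align*}
U(T_ab)\ge\sum_{s'}P(s'|s,a)v(s')+\ell-D_0h.
\end{align*}
The Bellman equation for $v$, together with $\ell\le0$, now yields $U(b)\le R(s,a)+D_0h+\gamma U(T_ab)$. Put $u=R(s,a)-R(b,a)$. By AM--GM and (\ref{eq:variance}),
\begin{align*}
u\le2\beta b(s)u^2+\frac1{8\beta b(s)}\le\beta IG(b,a)+\frac{S}{2\beta}.
\end{align*}
Thus $U$ is a $(D_0h+S/(2\beta))$-certificate for $\beta$. The first claim follows from Lemma~\ref{lem:cert} and $J(\pi^*)\le\max v\le U(\mu)+D_0$.

For the second claim, $1\ge\xi\ge\xi^3\ge D_0(1-\gamma)$ shows that $\eta\in[0,\gamma]$. By Lemma~\ref{lem:budget}, the four terms are at most $\xi/2$, $\xi/2$, $\xi$ and $\xi$.
\end{proof}

\begin{remark}\label{rem:general}
(General rewards) Suppose $R(s,a)\in[0,1]$ is arbitrary and $\spn(V)\le D$. Then (\ref{eq:main2}) holds for every $\beta>0$ with $D/\beta$ in place of $2D/\beta^2$. Indeed, Section~\ref{sec:replan} and Steps 1 and 2 in the proof of Proposition~\ref{prop:optimism} do not use (\ref{eq:obsreward}), and those steps hold for any penalty weight $\lambda>0$. Take $\lambda=\beta$. Since $R(c,a)\le\rho R(b,a)$, inequality (\ref{eq:step2}) shows that $U/\rho$ is a $0$-certificate for $\beta$. Apply Lemma~\ref{lem:cert} and use $(1-\gamma)(V(\mu)-U(\mu)/\rho)\le1-1/\rho\le D/\beta$.
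\end{remark}

\end{document}
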